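# On the Minimum Principle for Semilinear Parabolic Equations with Distributed and Boundary Control: A Short Proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of Tröltzsch's first-order minimum principle for the semilinear heat equation with distributed and Neumann boundary control. The original assumptions are retained: a bounded $C^2$-domain, Carathéodory data of class $C^1$, box constraints on the controls, and no state constraints. One Green identity yields both the adjoint and the estimates of the solution kernel, and the state equation is never linearized.

## 1. Introduction

This note gives a short proof of the minimum principle of TRÖLTZSCH [12, Theorem 2], including the existence, uniqueness and regularity of its adjoint state.

The original proof starts from the boundary estimates of AMANN [1]. It shows that the state equation is continuously differentiable between function spaces, applies an abstract linearization theorem, computes several adjoint operators, and finally eliminates the linearized state. The usual present-day proof, given in [13, Ch. 5] for weak solutions and monotone nonlinearities, differentiates the control-to-state map and also passes through a linearized equation. CASAS [3] and RAYMOND and ZIDANI [9] prove Pontryagin principles for related problems, at the cost of finer perturbation and regularity arguments.

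Our argument is shorter in two respects.

* **The linear theory is one identity.** Lemma 1(i), used at time $t/2$, gives all the adjoint formulas and also the boundary smoothing estimate. We need neither Amann's estimate, nor fractional powers, nor interpolation spaces with boundary conditions.
* **The states need only an $O(\varepsilon)$ bound.** This bound is the radius of the ball in which they are constructed. We need no linearized equation, no convergence of difference quotients of states, no differentiability of superposition operators, and no implicit function or multiplier theorem.

The individual devices have predecessors; the contribution is their combination into a short and complete proof. Writing the cost increment through the Hamiltonian is classical, see ROZONOER [10]. ITO, KUNISCH and PEICHL [7] showed in shape optimization that a Lipschitz bound for the state can replace its derivative. A different increment formula, based on the derivative of the flow, was recently given in [4]. The measure $dx+dS$ is familiar from Wentzell boundary conditions [5], and halving the time is a standard device for heat kernels. Exponentially weighted norms go back to BIELECKI [2] and are also mentioned in [12]. The assertions of Lemma 1 correspond to [12, Lemmas 2–4] and to Amann's estimate, and they are proved here.

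The problem is to minimize

$$
J(w,u)=\Phi(w(T))+\int_0^T\!\!\int_\Omega f_1(t,x,w,u_1)\,dx\,dt+\int_0^T\!\!\int_\Gamma f_2(t,x,w,u_2)\,dS\,dt \tag{1.1}
$$

subject to

$$
\begin{aligned}
w_t&=\Delta w+h(t,x,w,u_1)&&\text{in }(0,T]\times\Omega,\\
\partial w/\partial n&=g(t,x,w,u_2)&&\text{on }(0,T]\times\Gamma,\\
w(0)&=w_0&&\text{in }\Omega,
\end{aligned}\tag{1.2}
$$

$$
\underline u_i\le u_i(t,x)\le\overline u_i,\qquad i=1,2. \tag{1.3}
$$

The assumptions are those of [12]. The domain $\Omega\subset\mathbb R^n$ is bounded and of class $C^2$, with boundary $\Gamma$. The numbers $T>0$ and $\underline u_i\le\overline u_i$ are given, and

$$
1<p<\infty,\qquad q=\frac p{p-1},\qquad \frac np<\sigma<1+\frac1p .
$$

We have $w_0\in W_p^\sigma(\Omega)$, and $\Phi$ is Fréchet differentiable on $L_p(\Omega)$. The functions $f_1,f_2,h,g$ are measurable in $(t,x)$ and of class $C^1$ in $(w,u)\in\mathbb R\times[\underline u_i,\overline u_i]$. Together with their first derivatives in $(w,u)$, they are bounded on bounded sets of $(w,u)$, uniformly in $(t,x)$. No monotonicity or growth condition is imposed.

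A measurable pair $u=(u_1,u_2)$ satisfying (1.3) is an *admissible control*. States are mild solutions, defined in Section 2, in the space

$$
W=C([0,T];W_p^\sigma(\Omega)).
$$

We write $r'=r/(r-1)$. The norms of $L_r(\Omega)$ and $W_r^\alpha(\Omega)$ are $\|\cdot\|_r$ and $\|\cdot\|_{r,\alpha}$, and $(\zeta,\eta)=\int_\Omega\zeta\eta\,dx$. The trace operator is $\tau$.

## 2. The variation of constants formula

Fix $b>0$. For $1<r<\infty$ put

$$
A_r=-\Delta+b,\qquad D(A_r)=\{\zeta\in W_r^2(\Omega)\mid \partial\zeta/\partial n=0\}.
$$

We use three standard facts, see [8, Ch. 2 and Sec. 3.1], [6, Ch. 1] and [11].

**(A)** The operator $-A_r$ generates a strongly continuous analytic semigroup $S_r(t)$ in $L_r(\Omega)$. In particular, $S_r$ is a smooth function of $t>0$ with values in $\mathcal L(L_r(\Omega),D(A_r))$, and

$$
\|S_r(t)a\|_{r,\alpha}\le c\,t^{-\alpha/2}\|a\|_r\qquad(0\le\alpha\le2,\ 0<t\le T). \tag{2.1}
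$$

The cases $\alpha=0,2$ are the basic bounds for an analytic semigroup. The others follow from $\|\zeta\|_{r,\alpha}\le c\|\zeta\|_r^{1-\alpha/2}\|\zeta\|_{r,2}^{\alpha/2}$.

**(B)** The trace $\tau:W_r^\alpha(\Omega)\to L_r(\Gamma)$ is bounded for $\alpha>1/r$, and $W_p^\sigma(\Omega)\hookrightarrow C(\overline\Omega)$.

**(C)** The Neumann problem $-\Delta\zeta+b\zeta=0$, $\partial\zeta/\partial n=\xi$ has a bounded solution operator $N_r:L_r(\Gamma)\to W_r^1(\Omega)$. The function $\zeta=N_r\xi$ is characterized by

$$
\int_\Omega(\nabla\zeta\cdot\nabla\eta+b\zeta\eta)\,dx=\int_\Gamma\xi\,\tau\eta\,dS\qquad\text{for all }\eta\in W_{r'}^1(\Omega).
$$

For any $\zeta\in W_r^1(\Omega)$ and $\eta\in D(A_{r'})$, the integral on the left equals $(\zeta,A_{r'}\eta)$ by Green's formula. Hence, for $\zeta\in D(A_r)$, $\eta\in D(A_{r'})$ and $\xi\in L_r(\Gamma)$,

$$
(A_r\zeta,\eta)=(\zeta,A_{r'}\eta),\qquad (N_r\xi,A_{r'}\eta)=\int_\Gamma\xi\,\tau\eta\,dS. \tag{2.2}
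$$

To treat interior and boundary together, let $\mu$ be the measure on $\overline\Omega$ that equals $dx$ on $\Omega$ and $dS$ on $\Gamma$. Put

$$
E_r=L_r(\overline\Omega,\mu)=L_r(\Omega)\times L_r(\Gamma),\qquad \langle\varphi,\psi\rangle=\int_{\overline\Omega}\varphi\psi\,d\mu .
$$

For $\alpha>1/r$ we embed $W_r^\alpha(\Omega)$ in $E_r$ by $\zeta\mapsto(\zeta,\tau\zeta)$. Integrals over $Q=[0,T]\times\overline\Omega$ refer to $d\mu\,dt$. Define

$$
(F,f,u)=\begin{cases}(h+bw,\ f_1,\ u_1)&\text{for }x\in\Omega,\\ (g,\ f_2,\ u_2)&\text{for }x\in\Gamma.\end{cases}
$$

We usually omit the arguments $(t,x)$, so that $J(w,u)=\Phi(w(T))+\int_Qf(w,u)$.

For $\varphi=(\varphi_1,\varphi_2)\in E_r$ and $t>0$ let

$$
P_r(t)\varphi=S_r(t)\varphi_1+A_rS_r(t)N_r\varphi_2 .
$$

The semigroup law gives

$$
P_r(t+s)=S_r(t)P_r(s)\qquad(t\ge0,\ s>0). \tag{2.3}
$$

By (A), $P_r$ is therefore smooth for $t>0$ with values in $\mathcal L(E_r,D(A_r))$, and $P_r'=-A_rP_r$.

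As in [12], a *mild solution* of (1.2) is a function $w\in W$ with

$$
w=S_p(\cdot)w_0+K\,F(w,u),\qquad (K\varphi)(t)=\int_0^tP_p(t-s)\varphi(s)\,ds. \tag{2.4}
$$

A pair $(w,u)$ is *feasible* if $u$ is admissible and (2.4) holds. It is *locally optimal* if it minimizes $J$ among the feasible pairs in some neighbourhood of it in $W\times L_\infty(Q)$.

## 3. Adjoint operators and estimates

**Lemma 1:** *Let $1<r<\infty$, $t>0$, $\varphi\in E_r$, $\psi\in E_{r'}$ and $a\in L_{r'}(\Omega)$. Then*

(i) $(P_r(t)\varphi,a)=\langle\varphi,S_{r'}(t)a\rangle$;

(ii) $\langle P_r(t)\varphi,\psi\rangle=\langle\varphi,P_{r'}(t)\psi\rangle$;

(iii) $P_r\in L_1\big(0,T;\mathcal L(E_r,W_r^\alpha(\Omega))\big)$ *for $0\le\alpha<1+1/r$.*

**Proof:** (i) For $0<s<t$ put $\zeta(s)=P_r(s)\varphi$ and $\eta(s)=S_{r'}(t-s)a$. By (2.2),

$$
\frac d{ds}(\zeta,\eta)=-(A_r\zeta,\eta)+(\zeta,A_{r'}\eta)=0 .
$$

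As $s\uparrow t$, the constant $(\zeta(s),\eta(s))$ tends to $(P_r(t)\varphi,a)$. As $s\downarrow0$, the two formulas (2.2) give

$$
\begin{aligned}
(\zeta(s),\eta(s))&=(S_r(s)\varphi_1,\eta(s))+(S_r(s)N_r\varphi_2,A_{r'}\eta(s))\\
&\longrightarrow(\varphi_1,\eta(0))+(N_r\varphi_2,A_{r'}\eta(0))=\langle\varphi,S_{r'}(t)a\rangle .
\end{aligned}
$$

(ii) By (2.3) and (i),

$$
\langle\varphi,P_{r'}(t)\psi\rangle=\big(P_r(t/2)\varphi,\,P_{r'}(t/2)\psi\big).
$$

The right-hand side is unchanged when $(r,\varphi)$ and $(r',\psi)$ are exchanged.

(iii) Since $\alpha<2-1/r'$, we can choose $\beta$ with $1/r'<\beta<2-\alpha$. For $0<t\le T$, (i), (B) and (2.1) give

$$
|(P_r(t)\varphi,a)|\le c\,\|\varphi\|_{E_r}\|S_{r'}(t)a\|_{r',\beta}\le c\,t^{-\beta/2}\|\varphi\|_{E_r}\|a\|_{r'} .
$$

Thus $\|P_r(t)\varphi\|_r\le c\,t^{-\beta/2}\|\varphi\|_{E_r}$. By (2.3) and (2.1),

$$
\|P_r(t)\varphi\|_{r,\alpha}=\|S_r(t/2)P_r(t/2)\varphi\|_{r,\alpha}\le c\,t^{-(\alpha+\beta)/2}\|\varphi\|_{E_r},
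$$

and $(\alpha+\beta)/2<1$. ∎

By (iii) and dominated convergence,

$$
\kappa_{r,\alpha}(\lambda):=\int_0^Te^{-\lambda t}\|P_r(t)\|_{\mathcal L(E_r,W_r^\alpha)}\,dt\longrightarrow0\qquad(\lambda\to\infty).
$$

For $1\le m\le\infty$, Young's convolution inequality yields

$$
\Big\|e^{-\lambda t}\!\int_0^tP_r(t-s)\varphi(s)\,ds\Big\|_{L_m(0,T;W_r^\alpha)}\le\kappa_{r,\alpha}(\lambda)\,\big\|e^{-\lambda t}\varphi\big\|_{L_m(0,T;E_r)} . \tag{3.1}
$$

The convolution of an integrable function with a bounded one is continuous. In particular, $K$ maps $L_\infty(Q)$ into $W$.

## 4. Feasible variations

Fix a feasible pair $(w^0,u^0)$ and an admissible control $u$, and put $v=u-u^0$. The controls $u^0+\varepsilon v$, $0\le\varepsilon\le1$, are admissible.

**Lemma 2:** *There is $C\ge1$ such that for every $\varepsilon\in(0,1/C]$ there exists $z_\varepsilon\in W$ with $\|z_\varepsilon\|_W\le C\varepsilon$ for which $(w^0+z_\varepsilon,u^0+\varepsilon v)$ is feasible.*

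**Proof:** Put

$$
\varphi(z,\varepsilon)=F(w^0+z,u^0+\varepsilon v)-F(w^0,u^0)\in L_\infty(Q).
$$

After subtracting the equation for $w^0$, we have to solve

$$
z=K\varphi(z,\varepsilon). \tag{4.1}
$$

Let $z,\tilde z$ lie in the closed unit ball of $W$, and let $\varepsilon,\tilde\varepsilon\in[0,1]$. By (B) and the bounds on $F_w$ and $F_u$, there is a constant $L$, independent of these four quantities, such that for almost all $t$

$$
\|\varphi(z,\varepsilon)(t)-\varphi(\tilde z,\tilde\varepsilon)(t)\|_{E_p}\le L\big(\|z(t)-\tilde z(t)\|_{p,\sigma}+|\varepsilon-\tilde\varepsilon|\big).
$$

Choose $\lambda\ge0$ with $L\kappa_{p,\sigma}(\lambda)\le1/2$. Put $C=e^{\lambda T}$ and $|z|_\lambda=\max_te^{-\lambda t}\|z(t)\|_{p,\sigma}$. By (3.1),

$$
|K\varphi(z,\varepsilon)-K\varphi(\tilde z,\tilde\varepsilon)|_\lambda\le\tfrac12\big(|z-\tilde z|_\lambda+|\varepsilon-\tilde\varepsilon|\big).
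$$

If $\varepsilon\le1/C$, then on the ball $|z|_\lambda\le\varepsilon$ we have $\|z\|_W\le C\varepsilon\le1$. Since $\varphi(0,0)=0$, the last estimate shows that $K\varphi(\cdot,\varepsilon)$ maps this ball into itself and is a contraction there. Let $z_\varepsilon$ be its fixed point. ∎

## 5. The minimum principle

A superscript $0$ denotes evaluation at $(t,x,w^0(t,x),u^0(t,x))$. We write $\nabla\Phi=\Phi'(w^0(T))\in L_q(\Omega)$. The *adjoint equation* is

$$
y(t)=S_q(T-t)\nabla\Phi+\int_t^TP_q(s-t)\big(f_w^0+F_w^0\,y\big)(s)\,ds. \tag{5.1}
$$

Written in components, it is equation (5.1) of [12]:

$$
\begin{aligned}
y(t)=S_q(T-t)\nabla\Phi&+\int_t^TS_q(s-t)\big(f_{1,w}^0+(h_w^0+b)y\big)(s)\,ds\\
&+\int_t^TA_qS_q(s-t)N_q\big(f_{2,w}^0+g_w^0\,\tau y\big)(s)\,ds .
\end{aligned}
$$

**Theorem:** *Under the assumptions of Section 1, let $(w^0,u^0)$ be locally optimal, and let $1/q<\sigma'<2/q$. Then (5.1) has a unique solution $y$ in $Y=L_q(0,T;W_q^{\sigma'}(\Omega))$, and every admissible control $u=(u_1,u_2)$ satisfies*

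$$
\int_0^T\!\!\int_\Omega\big(h_u^0\,y+f_{1,u}^0\big)(u_1-u_1^0)\,dx\,dt+\int_0^T\!\!\int_\Gamma\big(g_u^0\,\tau y+f_{2,u}^0\big)(u_2-u_2^0)\,dS\,dt\ \ge\ 0. \tag{5.2}
$$

**Proof:** *The adjoint state.* The first term on the right of (5.1) belongs to $Y$ by (2.1), because $q\sigma'/2<1$. The functions $f_w^0$ and $F_w^0$ are bounded, and $W_q^{\sigma'}(\Omega)\hookrightarrow E_q$ because $\sigma'>1/q$. Since $\sigma'<2/q<1+1/q$, we may reverse time and apply (3.1) with $r=m=q$ and $\alpha=\sigma'$. For large $\lambda$, the right-hand side of (5.1) is thus a contraction of $Y$ in the equivalent norm $\|e^{-\lambda(T-t)}y\|_Y$. This proves existence and uniqueness.

*Duality.* Introduce the Hamiltonian

$$
\mathcal H(t,x,w,u)=f(t,x,w,u)+y(t,x)F(t,x,w,u).
$$

The bracket in (5.1) is $\mathcal H_w^0\in L_q(Q)$. Let $\varphi\in L_\infty(Q)$ and $z=K\varphi$. By (5.1) and Lemma 1(i), (ii),

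$$
\begin{aligned}
\int_Qy\varphi&=\int_0^T\big(P_p(T-t)\varphi(t),\nabla\Phi\big)\,dt+\int_0^T\!\!\int_t^T\big\langle P_p(s-t)\varphi(t),\mathcal H_w^0(s)\big\rangle\,ds\,dt\\
&=(z(T),\nabla\Phi)+\int_Q\mathcal H_w^0\,z .
\end{aligned}\tag{5.3}
$$

The last step uses Fubini's theorem; the integrals converge absolutely by Lemma 1(iii).

*The increment of $J$.* Let $v=u-u^0$, and let $(w^\varepsilon,u^\varepsilon)=(w^0+z_\varepsilon,u^0+\varepsilon v)$ be the feasible pairs of Lemma 2. They converge to $(w^0,u^0)$ in $W\times L_\infty(Q)$. By (4.1), formula (5.3) applies to $\varphi=F(w^\varepsilon,u^\varepsilon)-F(w^0,u^0)$ and $z=z_\varepsilon$. Hence, for small $\varepsilon>0$,

$$
\begin{aligned}
0\le J(w^\varepsilon,u^\varepsilon)-J(w^0,u^0)
={}&\Big[\Phi(w^\varepsilon(T))-\Phi(w^0(T))-(z_\varepsilon(T),\nabla\Phi)\Big]\\
&+\int_Q\Big[\mathcal H(w^0+z_\varepsilon,u^0+\varepsilon v)-\mathcal H(w^0,u^0)-\mathcal H_w^0z_\varepsilon\Big].
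\end{aligned}
$$

By Lemma 2 and (B), $\sup_Q|z_\varepsilon|=O(\varepsilon)$. The first bracket is therefore $o(\varepsilon)$, since $\Phi$ is Fréchet differentiable.

For almost every fixed $(t,x)$, the second bracket equals $\varepsilon\mathcal H_u^0v+o(\varepsilon)$, since $\mathcal H$ is differentiable in the two real variables $(w,u)$. By the mean value theorem its modulus is at most $c\,\varepsilon(1+|y|)$, with $c$ independent of $t,x,\varepsilon$. As $y\in L_1(Q)$, we may divide by $\varepsilon$ and let $\varepsilon\downarrow0$ by dominated convergence. This gives

$$
\int_Q\mathcal H_u^0\,v\ge0,
$$

which is (5.2). ∎

The other two theorems of [12] can now be read off.

**Remark 1:** If $z\in W$ solves the linearized equation $z=K(F_w^0z+F_u^0v)$, then (5.3) and (5.2) give

$$
(z(T),\nabla\Phi)+\int_Q\big(f_w^0z+f_u^0v\big)=\int_Q\mathcal H_u^0v\ge0 .
$$

This is the linearization result [12, Theorem 1].

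**Remark 2:** Suppose that $\nabla\Phi\in W_q^{\sigma'}(\Omega)$. The semigroup $S_q$ is strongly continuous on this space, since $\sigma'<1+1/q$ (see [1]; this fact was not used above). By (3.1) with $m=\infty$, the contraction defining $y$ then also acts in $C([0,T];W_q^{\sigma'}(\Omega))$. So $y$ belongs to this space, and (5.1) says that it is a mild solution, backward in time, of

$$
-y_t=\Delta y+h_w^0y+f_{1,w}^0,\qquad \partial y/\partial n=g_w^0y+f_{2,w}^0,\qquad y(T)=\nabla\Phi .
$$

This is [12, Theorem 3].
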